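# Efficient Large-Scale Expectile Regression With Machine-Specific Missingness: Data Resolution and the Critical Number of Machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Data held at different sites seldom share one distribution or one nonresponse mechanism. We study linear expectile regression on $K$ machines with $n$ records each. Covariates are missing at random, and each machine has its own data law and its own logistic missingness coefficients. We assume fixed dimension, bounded covariates, positivity, nondegeneracy, and a tail condition that bounded responses satisfy. The admissible number of machines is governed by a resolution $B$, the frequency up to which the always-observed variables show no periodicity. For $B\le e^{cn}$ and $\log K\le cnB\log(2+B)$, we construct a weighted communication-efficient surrogate loss (CSL) estimator that is asymptotically normal at rate $\sqrt{nK}$. Under a uniform approximation condition, one more round of communication attains the semiparametric efficiency bound. The order of the restriction on $\log K$ is optimal for $1\le B\le e^{cn}$. Beyond a constant multiple of it, no estimator is uniformly $\sqrt{nK}$-consistent, even with pooled data, an intercept and one binary covariate.

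**INDEX TERMS** CSL function, expectile regression, incidental parameters, minimax lower bound, missing at random, semiparametric efficiency.

## I. INTRODUCTION

Large surveys and medical databases are assembled from many sites. Their responses are often skewed and heteroscedastic, and some covariates go unreported. Both the sampled population and the willingness to respond vary from site to site.

Surrogate losses allow such data to be analyzed without moving the records. One machine minimizes its own loss, corrected by gradients received from the others [13], [21]. Fan *et al.* [9] studied proximal versions of this iteration.

Expectile regression, due to Newey and Powell [16], describes a conditional distribution through the loss
$$\rho_\tau(u)=|\tau-I(u\le0)|u^2,\qquad 0<\tau<1.\tag{1.1}$$
Pan, Liu and Cai [18] combined it with inverse probability weighting and a CSL function. Their Theorem 1 asserts asymptotic normality for fixed $K$, identically distributed records, homoscedastic errors and a single logistic missingness model. Distributed weighted quantile regression is treated in [10].

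If each machine has its own missingness coefficients, the incidental parameter problem [17] arises: averaging over machines reduces noise but not bias. Duan *et al.* [8] developed distributed likelihood inference with site-specific nuisance parameters. For M-estimation, Gu and Chen [11] allow $K=o(n)$, or $K=o(n^2)$ after debiasing. Higher-order orthogonalization allows any fixed power of $n$ in likelihood models [5] and has been extended to moment models [4]. Beyhum *et al.* [1] obtain exponentially small bias for average effects in panel models. For nonresponse, Skinner and D'Arrigo [22] eliminate cluster-specific intercepts by conditioning. Most of these works cover broader model classes than ours. They do not determine how many machines the present model can tolerate.

This paper answers that question in terms of
$$\Lambda=nB\log(2+B),\tag{1.2}$$
where $B$ is the resolution in Condition (C4). For example, a response spread over a grid of step $1/B$ has resolution $B$. Write $N=nK$. Under the conditions of Section III, we prove three results.

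1. If $B\le e^{cn}$ and $\log K\le c\Lambda$, a weighted CSL estimator is asymptotically normal at rate $\sqrt N$. All missingness coefficients, covariate laws and conditional error laws may differ between machines.
2. In the same range, under a uniform approximation condition, one further update attains the efficiency bound.
3. For $B\ge1$ and each integer $r\ge3$, the minimax error is at least $K^{-1/r}$ once $\log K\ge C_r\Lambda$. This holds already with an intercept and one binary covariate.

Our weights build on a classical fact: shifting the sufficient statistic of a power series family gives unbiased estimators of powers of its parameter [20]. Removing incidental parameters by solving linear equations is the idea of functional differencing [3], [7]. The main work here is to carry out the shift when it leaves the support of the statistic, with bias $e^{-c\Lambda}$ and no first-order increase in variance. We also use the localization of weighted polynomials [15], sample splitting [2], augmented weighting [19] and moment-matching priors [14].

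Section II defines the estimators and Section III states the theorems. Section IV gives the algorithm, and Section V discusses limitations. The proofs of the theorems are in the Appendix.

## II. DESIGN AND ESTIMATION

The machines are independent, and machine $k$ holds $n$ independent copies $(X_{ki},Y_{ki},R_{ki})$ of $(X_k,Y_k,R_k)$. Put $\dot\psi_\tau(u)=2|\tau-I(u\le0)|$ and $\psi_\tau(u)=u\dot\psi_\tau(u)$. The model is
$$Y_k=X_k^{\mathrm T}\beta_0+\epsilon_k,\qquad \mathrm E[\psi_\tau(\epsilon_k)\mid X_k]=0.\tag{2.1}$$
Here $X_k=(W_k^{\mathrm T},T_k^{\mathrm T})^{\mathrm T}\in\mathbb R^{p+q}$. The vector $V_k=(Y_k,W_k^{\mathrm T})^{\mathrm T}$, of dimension $d=p+1$, is always observed. The vector $T_k$ is observed when $R_k=1$, and
$$P(R_k=1\mid X_k,Y_k)=\pi_k=\pi(V_k,\gamma_k),\qquad \pi(v,\gamma)=(1+e^{-v^{\mathrm T}\gamma})^{-1}.\tag{2.2}$$
Only $\beta_0$ is shared between machines.

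Reorder coordinates so that every $V_k$ lies in $\mathbb G=\mathbb Z^{d_1}\times\mathbb R^{d_2}$. The choice $d_1=0$ is always available. Write $x=(x',x'')$ accordingly, and integrate on $\mathbb G$ with counting measure times Lebesgue measure. Let $\Xi_B=[-\pi,\pi]^{d_1}\times[-B,B]^{d_2}$. The construction uses the numbers $M$ and $B$ of Section III and a small constant $\alpha$ fixed in the Appendix.

The expectile score has mean zero. A weight therefore needs to be unbiased only for a multiple of $1+e^{-v^{\mathrm T}\gamma_k}$, provided that the multiple does not depend on $v$.

To build such a weight, fix record $i$ of a machine and drop $k$. Let $U_j=V_jI(|V_j|\le\log n)$, and define
$$S=\sum_{j\ne i}R_jU_j,\qquad \kappa(\theta)=\sum_{j\ne i}\log(1+e^{\theta^{\mathrm T}U_j}),\qquad J=\nabla^2\kappa .$$
Given the design $(U_j)_{j\ne i}$, let $P_\theta$ be the law of $S$ for independent $R_j\sim\mathrm{Bernoulli}(\pi(U_j,\theta))$. Call the design *regular* if
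$$\sum_{j\ne i}|U_j|^2\le2Mn,\qquad \sum_{j\ne i,\ |U_j|\le M}(1-\cos\xi^{\mathrm T}U_j)\ge\frac{n\min(|\xi|^2,1)}{4M}\quad(\xi\in\Xi_B).\tag{2.3}$$

For a regular design, $\kappa$ is strictly convex. Let $\mathcal T=\mathbb G\cap\nabla\kappa(\{|\theta|\le M+1\})$. Define $\theta_t$ by $\nabla\kappa(\theta_t)=t$. Write $J_t=J(\theta_t)$, and write $\mathrm E_t$ for expectation under $P_{\theta_t}$. Set
$$\ell=\alpha n,\qquad L=\lfloor\ell B/600\rfloor,\qquad \omega(x)=\prod_{j=1}^d(1-x_j^2/\ell^2)_+^L .$$
Let $\mathcal G$ be the finite-dimensional space of functions $\omega P$ such that, for each $x'$, $P(x',\cdot)$ is a polynomial of degree at most $L$.

For $t\in\mathcal T$ and $v\in\mathbb G$ with $|v|\le\sqrt n$, consider the following linear equations for a function $r$ on the support of $S$:
$$\mathrm E_tG(S-t)=\mathrm E_t\big[G(S-t+v)\{1-v^{\mathrm T}J_t^{-1}(S-t)+r(S)\}\big],\qquad G\in\mathcal G.\tag{2.4}$$
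Let $r_{t,v}$ be the solution minimizing $\max_s\omega(s-t+v)^{1/4}|r(s)|$, with ties broken by least Euclidean norm. Set $r_{t,v}=0$ if there is no solution; Lemma 3 excludes this for large $n$. This choice is semialgebraic in the coefficients of the problem, hence measurable, and $r_{t,0}=0$. Define
$$\phi_v(s)=\int_{\mathcal T}e^{-v^{\mathrm T}\theta_t}\frac{\omega(s-t+v)}{\|\omega\|_1}\{1-v^{\mathrm T}J_t^{-1}(s-t)+r_{t,v}(s)\}\,dt,$$
$$\widehat u_i=\phi_0(S)\in[0,1],\qquad \widehat w_i=\phi_0(S)+\phi_{V_i}(S)I(|V_i|\le\sqrt n).\tag{2.5}$$
For an irregular design, put $\widehat u_i=\widehat w_i=0$.

The weighted local and global losses are
$$\widetilde L_k(\beta)=\frac1n\sum_{i=1}^nR_{ki}\widehat w_{ki}\rho_\tau(Y_{ki}-X_{ki}^{\mathrm T}\beta),\qquad \widetilde L_N=\frac1K\sum_{k=1}^K\widetilde L_k .$$
Let $\lambda=3M^3$ and $\mu=\min(\tau,1-\tau)/M$. Starting from $\beta^{(0)}=0$, use the proximal CSL iteration
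$$\beta^{(m+1)}=\arg\min_\beta\Big\{\widetilde L_1(\beta)+\big\langle\nabla\widetilde L_N(\beta^{(m)})-\nabla\widetilde L_1(\beta^{(m)}),\beta\big\rangle+\frac\lambda2|\beta-\beta^{(m)}|^2\Big\}.\tag{2.6}$$
Keep the current value if there is no unique minimizer. The estimator $\widehat\beta$ is the iterate after $m_N=\lceil4(\lambda/\mu)\log N\rceil$ steps.

For the efficient estimator, fix an enumeration $(a_j,b_j)_{j\ge1}$ of the pairs of $\mathbb R^{p+q}$-valued functions $a(x)$, $b(v)$ whose coordinates are polynomials with rational coefficients, clipped at an integer level. Each machine sets aside $n_0=\lfloor\sqrt n\rfloor$ pilot records and computes from them:

- the logistic maximum likelihood estimate $\check\gamma$ over $|\gamma|\le M$;
- the weights $\check w=\min\{M,1/\pi(V,\check\gamma)\}$;
- the corresponding weighted expectile estimate $\check\beta$ over $|\beta|\le M$, with residuals $\check\epsilon$.

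Machine $k$ chooses the index $j_k\le\nu$ that minimizes the pilot average of
$$\big|R\check w\{a_j(X)\psi_\tau(\check\epsilon)-b_j(V)\}+b_j(V)\big|^2-2R\check w\,\dot\psi_\tau(\check\epsilon)\,a_j(X)^{\mathrm T}X.\tag{2.7}$$
It then recomputes (2.5) from its other $n-n_0$ records. Let $\mathbb P'$ denote the average over all nonpilot records of all machines, and put
$$\begin{aligned}\widehat\Psi(\beta)&=\mathbb P'\big[R\widehat w\{a_{j_k}(X)\psi_\tau(Y-X^{\mathrm T}\beta)-b_{j_k}(V)\}+\widehat u\,b_{j_k}(V)\big],\\ \widehat H&=\mathbb P'\big[R\widehat w\,\dot\psi_\tau(Y-X^{\mathrm T}\widehat\beta)\,a_{j_k}(X)X^{\mathrm T}\big],\qquad \widehat\beta^*=\widehat\beta+\widehat H^{-1}\widehat\Psi(\widehat\beta).\end{aligned}\tag{2.8}$$
If $\widehat H$ is singular, put $\widehat\beta^*=\widehat\beta$.

## III. ASYMPTOTIC PROPERTIES

Limits are taken as $n\to\infty$, with $p,q,\tau$ fixed. The numbers $K$ and $B$ and all laws may depend on $n$. Fix $M\ge2$ and a nonincreasing function $\varrho$ tending to zero. We require the following for every $k$.

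**(C1)** The quantities $|X_k|$, $|\beta_0|$, $|\gamma_k|$ and $\mathrm E|V_k|^2$ are at most $M$. Also, $\mathrm EX_kX_k^{\mathrm T}\succeq M^{-1}\mathrm{Id}$ and $\mathrm E[\psi_\tau^2(\epsilon_k)\mid X_k]\ge M^{-1}$.

**(C2)** $\pi_k\ge M^{-1}$ almost surely.

**(C3)** For $x\ge M$ and $n\ge2M^2$,
$$\mathrm E[|V_k|^2I(|V_k|>x)]+P(|\epsilon_k|\le1/x)\le\varrho(x),\qquad \sqrt N\,\mathrm E[|V_k|I(|V_k|^2>n/2)]\le\varrho(n).$$

**(C4)** The resolution $B\ge M^{-1}$ satisfies
$$\mathrm E[(1-\cos\xi^{\mathrm T}V_k)I(|V_k|\le M)]\ge M^{-1}\min(|\xi|^2,1),\qquad \xi\in\Xi_B .$$

With $g_k=X_k\psi_\tau(\epsilon_k)$, define
$$\Sigma_{0k}=\mathrm E[g_kg_k^{\mathrm T}/\pi_k],\quad \Sigma_{2k}=\mathrm E[(1-\pi_k)V_kg_k^{\mathrm T}],\quad \Gamma_k=\mathrm E[\pi_k(1-\pi_k)V_kV_k^{\mathrm T}],$$
$$A=\frac1K\sum_k\mathrm E[\dot\psi_\tau(\epsilon_k)X_kX_k^{\mathrm T}],\qquad \Omega=\frac1K\sum_k(\Sigma_{0k}-\Sigma_{2k}^{\mathrm T}\Gamma_k^{-1}\Sigma_{2k}).$$

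***Theorem 1:*** *There is $c_0>0$, depending only on $M,p,q,\tau$, such that (C1)–(C4) and*
$$B\le e^{c_0n},\qquad \log K\le c_0\,nB\log(2+B)\tag{3.1}$$
*imply*
$$\sqrt N\,\Omega^{-1/2}A(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$
*If $d_2=0$, one may take $B=1$ and omit (3.1).*

*Remark 1:* Consider the setting of [18], with fixed $K$, a single law, and errors independent of the covariates. Suppose $P(\epsilon=0)=0$, which the second-order expansion in [18] also needs when $\tau\ne1/2$. Then (C1)–(C4) hold for suitable $M,\varrho,B$. In the notation of [18], our limiting covariance is
$$\{4g^2(\tau)\}^{-1}\Sigma_1^{-1}(\Sigma_0-\Sigma_2^{\mathrm T}I^{-1}(\gamma)\Sigma_2)\Sigma_1^{-1}.$$
This is the covariance given there for an initial value within $o_p(n^{-1/2})$ of $\beta_0$. Our estimator uses different weights and more rounds, and needs no such initial value.

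*Remark 2:* The second part of (C3) is automatic if $|V_k|\le M$. For bounded $K$, it follows from the first part after enlarging $\varrho$.

If $\mathrm E[V_kV_k^{\mathrm T}I(|V_k|\le M_0)]$ is uniformly positive definite, then (C4) holds with $d_1=0$, $B=1/(M_0\sqrt d)$ and large $M$. No continuity of the design is needed. If $W\equiv1$ and the law of $Y$ dominates a fixed multiple of the uniform law on $\{\pm j/b:1\le j\le b\}$, then (C4) holds with $B=b$; see the proof of Theorem 3. For a bounded response on a grid of step about $n^{-a}$, with $a>0$, Theorem 1 thus allows $\log K$ of order $n^{1+a}\log n$.

To describe efficiency, define for bounded measurable $a$ and $b$
$$h_k(a,b)=\frac{R_k}{\pi_k}\{a(X_k)\psi_\tau(\epsilon_k)-b(V_k)\}+b(V_k).$$
For scalar $a,b$, conditioning on $(X_k,Y_k)$ gives $\mathrm Eh_k(a,b)^2\ge\mathrm Ea(X_k)^2/M$. By the Riesz theorem, there is a unique vector $s_k$, with coordinates in the $L^2$ closure of these functions, such that
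$$\mathrm E[s_kh_k(a,b)]=\mathrm E[a(X_k)\dot\psi_\tau(\epsilon_k)X_k]\quad\text{for all scalar }a,b.\tag{3.2}$$
This is the efficient score for a conditional moment model with regressors missing at random [12], [19]. Our proofs use only (3.2). The efficiency bound for the independent machines is $\mathcal I^{-1}$, where $\mathcal I=K^{-1}\sum_k\mathrm Es_ks_k^{\mathrm T}$.

Let $d_{kj}=\mathrm E|h_k(a_j,b_j)-s_k|^2$. Every law has $\inf_jd_{kj}=0$, by density and dominated convergence. We need this approximation to be uniform on average.

**(C5)** $\lim_{\nu\to\infty}\limsup_{n\to\infty}K^{-1}\sum_k\min_{j\le\nu}d_{kj}=0$.

In particular, (C5) holds without any smoothness if the laws come from a fixed finite set.

***Theorem 2:*** *There is a sequence $\nu_n\to\infty$, depending only on $M,\varrho,p,q,\tau$ and the enumeration, such that the assumptions of Theorem 1, Condition (C5) and $\nu=\nu_n$ imply*
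$$\sqrt N\,\mathcal I^{1/2}(\widehat\beta^*-\beta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$
*Moreover, $\mathcal I^{-1}\preceq A^{-1}\Omega A^{-1}$.*

***Theorem 3:*** *Let $W\equiv1$, $T\in\{-1,1\}$, $\mathbb G=\mathbb Z\times\mathbb R$ and $\varrho(x)=3/x$. For each integer $r\ge3$ there are $M_r,C_r$, depending only on $r,\tau$, with the following property. If $M\ge M_r$, $n\ge2M^2$, $B\ge1$ and $\log K\ge C_r\,nB\log(2+B)$, then*
$$\inf_{\bar\beta}\ \sup\ P\big(|\bar\beta-\beta_0|\ge K^{-1/r}\big)\ge\frac13 .$$
*The infimum is over all estimators based on the pooled observed data, including machine labels. The supremum is over $K$-tuples of laws satisfying (2.1), (2.2) and (C1)–(C4). The tuples used in the proof also satisfy (C5) as $n\to\infty$.*

*Remark 3:* In the model of Theorem 3, the critical order of $\log K$ is therefore $nB\log(2+B)$ throughout $1\le B\le e^{c_0n}$. Below it, the efficiency bound is attained under (C5). If $\log K/\Lambda\to\infty$, no rate $N^{-a}$ with $a>0$ is uniformly attainable.

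## IV. PROXIMAL CSL ALGORITHM

**Algorithm 1**

1. Each machine computes the weights (2.5) locally.
2. For $m=0,\dots,m_N-1$, machine 1 broadcasts $\beta^{(m)}$, collects the local gradients and solves (2.6). The result is $\widehat\beta$.
3. Each machine selects $j_k$ by (2.7) and sends its contributions to $\widehat\Psi(\widehat\beta)$ and $\widehat H$.
4. Machine 1 returns $\widehat\beta^*$.

Each worker sends $O(\log N)$ vectors and one matrix.

Convergence follows from a standard majorization argument. Suppose that $\widetilde L_1$ and $\widetilde L_N$ are $\mu$-strongly convex with $\lambda$-Lipschitz gradients. Up to an additive constant, the objective in (2.6) lies between $\widetilde L_N(\beta)$ and
$$\widetilde L_N(\beta^{(m)})+\langle\nabla\widetilde L_N(\beta^{(m)}),\beta-\beta^{(m)}\rangle+\lambda|\beta-\beta^{(m)}|^2 .$$
Each step thus lowers $\widetilde L_N$ by at least $|\nabla\widetilde L_N(\beta^{(m)})|^2/(4\lambda)$. Since $|\nabla\widetilde L_N|^2\ge2\mu(\widetilde L_N-\min\widetilde L_N)$,
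$$\widetilde L_N(\beta^{(m)})-\min\widetilde L_N\le\Big(1-\frac\mu{2\lambda}\Big)^m\{\widetilde L_N(0)-\min\widetilde L_N\}.\tag{4.1}$$
The weights can be negative, but the Appendix shows that the convexity assumption holds with probability tending to one.

## V. DISCUSSION

With machine-specific missingness, the number of machines that can be combined depends on how finely the observed variables are spread. The lower bound comes from rare responses lying off a grid. It uses heterogeneity across machines and does not apply when $\gamma$ is known to be common.

The results are asymptotic, and we report no numerical experiments. System (2.4) can have $2^{n-1}$ unknowns, so we make no claim of fast local computation. The construction needs $M$ and a valid $B$, and the sequence $\nu_n$ is not explicit. The constants in the two bounds on $\log K$ differ. Growing dimension is not treated.

## APPENDIX

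Until the proof of Theorem 3, we assume (C1)–(C4) and $B\le e^{c_0n}$, and take $n$ large. The constants $c,C$ depend only on $M,p,q,\tau$. We choose $\alpha$ first and $c_0$ afterwards. Remainders are uniform over admissible laws, $K$ and $B$.

***Lemma 1:*** *All $n$ designs of a given machine are regular with probability at least $1-e^{-\sqrt n}$. For a regular design, the following hold with constants independent of $\alpha$.*

*(i) If $|\theta|,|\theta'|\le M+2$, then*
$$cn\,\mathrm{Id}\preceq J(\theta)\preceq Cn\,\mathrm{Id},\qquad \|J(\theta)-J(\theta')\|\le Cn\log n\,|\theta-\theta'|.\tag{A.1}$$

*(ii) For $|\gamma|\le M$, the set $\mathcal T$ contains all points of $\mathbb G$ within $c_1n$ of $\nabla\kappa(\gamma)$. The set $\mathcal T'=\mathbb G\cap\nabla\kappa(\{|\theta|\le M+2\})$ contains all points of $\mathbb G$ within $c_1n$ of $\mathcal T$.*

*(iii) For $t\in\mathcal T$, $\ \overline P(s):=\max_{|\theta|\le M+2}P_\theta(s)\le P_{\theta_t}(s)e^{C_1|s-t|^2/n}$.*

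*Proof of Lemma 1:* By Hoeffding's inequality, the first part of (2.3) fails with probability at most $\exp(-cn/\log^4n)$.

Letting $\xi\to0$ in (C4) gives $\mathrm E[VV^{\mathrm T}I(|V|\le M)]\succeq(2/M)\mathrm{Id}$. The corresponding sample sum is at least $(n/M)\mathrm{Id}$, except with probability $Ce^{-cn}$. As $1-\cos x\ge x^2/4$ on $[-1,1]$, this gives the second part of (2.3) for $|\xi|\le1/M$.

For the remaining $\xi$, the summands are bounded, are $M$-Lipschitz in $\xi$, and have mean at least $M^{-3}$. Apply Hoeffding's inequality on a net of $C(1+B)^d$ points. For small $c_0$, a union bound over the net and over $i$ proves the probability statement.

Part (i) follows from (2.3) and $\sum|U_j|^3\le2Mn\log n$. For (ii), let $|\theta|\le M+1$ and $|t-\nabla\kappa(\theta)|\le c_1n$. By (i), for small $c_1$ the function $\vartheta\mapsto\kappa(\vartheta)-t^{\mathrm T}\vartheta$ has positive outward derivative on the unit sphere around $\theta$. It therefore has a stationary point inside. For (iii), put $z=\theta-\theta_t$. Then $\log\{P_\theta(s)/P_{\theta_t}(s)\}\le|z||s-t|-cn|z|^2$, and we maximize over $|z|$. ∎

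Put $\sigma^2=\ell^2/L\le1200M\alpha n$. Take $\alpha$ so small that $\sqrt d\,\alpha\le c_1/2$ and $\sigma^2\le n\min\{1,1/(8C_1)\}$. Lemma 4 imposes one more smallness requirement.

We have $\omega(x)\le e^{-|x|^2/\sigma^2}$, and each factor of $\omega$ is at least $1/2$ for $|x_j|\le\sigma/2$. Comparing sums and integrals coordinatewise gives, for each fixed $a$,
$$\|\omega\|_1\ge c(1+\sigma)^{d_1}\sigma^{d_2},\qquad \int\omega(x)^{3/4}e^{a|x|/\sqrt n}dx\le C_a\|\omega\|_1.\tag{A.2}$$
Since $n+B\le CL$, a factor $e^{-cL}$ absorbs every fixed power of $n$ and $B$.

Write $\widehat G(\xi)=\int G(x)e^{-\mathrm i\xi^{\mathrm T}x}dx$. Normalize $d\xi$ on $[-\pi,\pi]^{d_1}\times\mathbb R^{d_2}$ so that Fourier inversion has no constant.

***Lemma 2:*** *Every $G\in\mathcal G$ satisfies $\int_{\Xi_{B/4}^c}|\widehat G|\le2^{-L/3}\|G\|_1$.*

*Proof of Lemma 2:* There is nothing to prove if $d_2=0$. Otherwise, we use two classical bounds for a polynomial $Q$ of degree at most $m$ [6]. With $\|\cdot\|$ the maximum norm on $[-1,1]$, they are
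$$\|Q\|\le4^m\max_{|x|\le1/2}|Q(x)|,\qquad \sqrt{1-x^2}\,|Q'(x)|\le m\|Q\|.$$

Let $f=(1-x^2)^LP$ with $\deg P\le L$. For $1\le j\le L/2$, we have $f^{(j)}=(1-x^2)^{L-j}Q$ with $\deg Q\le2L$. The first bound gives $\|Q\|\le(64/3)^L\|f^{(j)}\|$. Hence $|f^{(j)}(x)|\le(64/66)^L\|f^{(j)}\|$ wherever $\sqrt{1-x^2}\le1/22$. The maximum is attained elsewhere, so the second bound gives $\|f^{(j)}\|\le66L\|f^{(j-1)}\|$.

After rescaling, $\|\partial^jG\|_\infty\le(B/8)^j\|G\|_\infty$ in each real coordinate. The case $j=1$ implies $\|G\|_\infty\le CB^{d_2}\|G\|_1$. Integrating by parts $j=\lfloor L/2\rfloor$ times gives
$$|\widehat G(\xi)|\le Cn^d\{B/(8|\xi''|_\infty)\}^j\|G\|_\infty .$$
The integral over $|\xi''|_\infty>B/4$ is at most $Cn^dB^{2d_2}2^{-L/2}\|G\|_1$. ∎

Define $e_n(v)=(1+|v|)(|v|+\log n)/n$.

***Lemma 3:*** *For a regular design, $t\in\mathcal T$ and $v\in\mathbb G$ with $|v|\le\sqrt n$, system (2.4) is solvable, and*
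$$\omega(s-t+v)^{1/4}|r_{t,v}(s)|\le Ce_n(v).$$

*Proof of Lemma 3:*

*Step 1: characteristic functions.* For $u\in\mathcal T'$, let $\varphi=\prod_j\varphi_j$ be the characteristic function of $S-u$ under $P_{\theta_u}$. Here $\varphi_j$ is that of $(R_j-\pi_j)U_j$, with $\pi_j=\pi(U_j,\theta_u)$. We have
$$|\varphi_j(\xi)|^2=1-2\pi_j(1-\pi_j)(1-\cos\xi^{\mathrm T}U_j).$$
By (2.3), the product, with at most one factor omitted, is bounded on $\Xi_B$ by $\Phi(\xi)=Ce^{-cn\min(|\xi|^2,1)}$. For small $c_0$,
$$\int_{\Xi_B}|\xi|^j\Phi\le Cn^{-(d+j)/2},\qquad j=0,1,2.$$
Taylor's formula gives $|\nabla\varphi_j+\pi_j(1-\pi_j)U_jU_j^{\mathrm T}\xi\varphi_j|\le C|U_j|^3|\xi|^2$. Therefore
$$|\nabla\varphi+J_u\xi\varphi|\le Cn\log n\,|\xi|^2\Phi(\xi)\quad\text{on }\Xi_B.\tag{A.3}$$

Let $p_u(x)=\int_{\Xi_B}\varphi(\xi)e^{-\mathrm i\xi^{\mathrm T}x}d\xi$. Integrating (A.3) along a ray gives $|\varphi-e^{-\xi^{\mathrm T}J_u\xi/2}|\le Cn\log n\,|\xi|^3$. Use this for $|\xi|\le n^{-1/2}\log n$, and use $\Phi$ elsewhere, to obtain the first bound below. The second follows from the integral of $|\xi|\Phi$:
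$$p_u(0)\ge cn^{-d/2},\qquad |p_u(x)-p_u(0)|\le Cn^{-(d+1)/2}|x|.\tag{A.4}$$
For continuous $F$ with $F$ and $\widehat F$ integrable, inversion gives
$$\Big|\mathrm E_uF(S-u)-\int Fp_u\Big|\le\int_{\Xi_B^c}|\widehat F|.\tag{A.5}$$

*Step 2: a sampling inequality.* Take a smooth $[0,1]$-valued function $\chi_0$ that equals one on $[-\frac14,\frac14]^{d_2}$ and vanishes outside $[-\frac12,\frac12]^{d_2}$. Define $\chi$ by $\widehat\chi(\xi)=\chi_0(\xi''/B)$. Then $\int(1+|x|)|\chi|\le C$.

Let $G\in\mathcal G$ and $H=G(\cdot-t+v)$. By Lemma 1(ii), the support of $H$ lies in $\mathcal T'$. For $u$ in this support, put $F(x)=H(u+x)\chi(-x)$. Lemma 2 gives
$$\Big|\int F-H(u)\Big|\le2^{-L/3}\|G\|_1,\qquad \int_{\Xi_B^c}|\widehat F|\le CB^{d_2}2^{-L/3}\|G\|_1 .$$
By (A.4) and (A.5),
$$|H(u)|\le Cn^{d/2}\sum_s\overline P(s)|H(s)\chi(u-s)|+\frac C{\sqrt n}\int|H(u+x)||x||\chi(-x)|dx+2^{-L/4}\|G\|_1 .$$
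Integrate over the support of $H$, whose measure is at most $Cn^d$. The last two terms contribute $o(1)\|G\|_1$ and can be absorbed on the left.

Since $|v|\le\sqrt n$ and $\sigma^2\le n/(8C_1)$, we have $e^{C_1|s-t|^2/n}\le C\omega(s-t+v)^{-1/4}$. Lemma 1(iii) now yields
$$n^{-d/2}\|G\|_1\le C\sum_sP_{\theta_t}(s)\,\omega(s-t+v)^{-1/4}|G(s-t+v)|,\tag{A.6}$$
where the sum is over points with $\omega(s-t+v)>0$.

*Step 3: duality.* Put $Z=S-t$, and take $u=t$ in Step 1. The quantity
$$\mathcal D(G)=\mathrm E_tG(Z)-\mathrm E_t[G(Z+v)(1-v^{\mathrm T}J_t^{-1}Z)]$$
is the integral of the Fourier transform of $G(\cdot+v)$ against
$$\varphi(\xi)(e^{-\mathrm i\xi^{\mathrm T}v}-1+\mathrm i\xi^{\mathrm T}v)-\mathrm i\,v^{\mathrm T}J_t^{-1}\{\nabla\varphi(\xi)+J_t\xi\varphi(\xi)\}.$$
By (A.3), this multiplier is at most $C(|v|^2+|v|\log n)|\xi|^2\Phi$ in modulus on $\Xi_B$. Everywhere, it is at most $2+|v|\|J_t^{-1}\|\mathrm E_t|Z|\le C$. With Lemma 2, we get
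$$|\mathcal D(G)|\le Ce_n(v)n^{-d/2}\|G\|_1 .$$

By (A.6), $\mathcal D$ is thus a linear functional of the vector $(G(s-t+v))_s$, of norm at most $Ce_n(v)$ for the weighted $\ell^1$ norm in (A.6). Extend it to all vectors by the Hahn–Banach theorem. The extension has the form $\mathrm E_t[G(Z+v)r(S)]$, where $r$ obeys the stated bound. ∎

***Lemma 4:*** *Consider a regular design, $|\gamma|\le M$, and $v\in\mathbb G$ with $|v|\le\sqrt n$. Let $\delta_n=e^{-c\Lambda}$ if $d_2>0$, and $\delta_n=0$ otherwise. With $\Delta=(S-\nabla\kappa(\gamma))/\sqrt n$,*
$$\big|e^{v^{\mathrm T}\gamma}\mathrm E_{P_\gamma}\phi_v(S)-\mathrm E_{P_\gamma}\phi_0(S)\big|\le\delta_n,\tag{A.7}$$
$$\big|e^{v^{\mathrm T}\gamma}\phi_v(S)-1+\sqrt n\,v^{\mathrm T}J(\gamma)^{-1}\Delta\big|\le Ce_n(v)e^{C|\Delta|}.\tag{A.8}$$

*Proof of Lemma 4:* For $t\in\mathcal T$, put
$$z=\gamma-\theta_t,\quad Z=S-t,\quad f(x)=\omega(x)e^{z^{\mathrm T}x},\quad Q=1-v^{\mathrm T}J_t^{-1}Z+r_{t,v}(S).$$
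Then $dP_\gamma/dP_{\theta_t}=\eta_te^{z^{\mathrm T}Z}$, where $\eta_t\le e^{-cn|z|^2}$ by (A.1). The difference in (A.7) equals
$$\|\omega\|_1^{-1}\int_{\mathcal T}\eta_t\{\mathrm E_t[f(Z+v)Q]-\mathrm E_tf(Z)\}dt.\tag{A.9}$$
If $d_2=0$, then $f\in\mathcal G$, and this vanishes by (2.4).

Otherwise, replace $e^{z''^{\mathrm T}x''}$ in $f$ by its Taylor polynomial of degree $L$. This gives $G\in\mathcal G$ with $\eta_t|f-G|\le\Theta\omega$, where
$$\Theta=e^{-c_2y^2/(\alpha\ell)}e^y\frac{y^{L+1}}{(L+1)!},\qquad y=\sqrt d\,\ell|z|,$$
and $c_2$ does not depend on $\alpha$. We bound $\Theta$ in three ways.

- If $y\le L/10$, then $\Theta\le e^{L/10}(e/10)^L\le e^{-L}$.
- If $y>L/10$, then $y/\ell\ge1/(12000M)$. Thus $c_2y^2/(\alpha\ell)\ge12y$ for small $\alpha$, and $\Theta\le e^{-10y}\le e^{-L}$.
- We always have $y\le CL/B$. Thus $\Theta\le e^{CL/B}(C/B)^{L+1}\le B^{-L/2}$ once $B$ exceeds a constant.

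Together these give $\Theta\le e^{-c\Lambda}$. By (2.4), $f$ may be replaced by $f-G$ in (A.9). Lemma 3 gives $\omega(Z+v)|Q|\le C$, and the measure of $\mathcal T$ divided by $\|\omega\|_1$ is at most $CL^C$. This proves (A.7).

For (A.8), put $x=S-t+v$ and $u=1+|\Delta|+|x|/\sqrt n$. Both $|Z|$ and $|t-\nabla\kappa(\gamma)|$ are at most $\sqrt n\,u$. For $t\in\mathcal T$, (A.1) gives $|\theta_t-\gamma|\le Cu/\sqrt n$ and
$$\big|\theta_t-\gamma-J(\gamma)^{-1}(t-\nabla\kappa(\gamma))\big|+\big|(J_t^{-1}-J(\gamma)^{-1})Z\big|\le Cu^2\log n/n .$$
Consequently,
$$e^{-v^{\mathrm T}(\theta_t-\gamma)}(1-v^{\mathrm T}J_t^{-1}Z)=1-\sqrt n\,v^{\mathrm T}J(\gamma)^{-1}\Delta+O(e_n(v)e^{Cu}).$$
For $t\notin\mathcal T$, Lemma 1(ii) gives $u\ge c_1\sqrt n$. In that case $|1-\sqrt n\,v^{\mathrm T}J(\gamma)^{-1}\Delta|\le Cu\le Ce^u/n$.

Integrate these bounds against the probability density $\omega(S-t+v)/\|\omega\|_1$ in $t$. Bound the term containing $r_{t,v}$ by Lemma 3. Then (A.2) gives (A.8). ∎

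For a function $h$ of one record, let
$$\Pi_kh=h-\mathrm E[h(R_k-\pi_k)V_k^{\mathrm T}]\,\Gamma_k^{-1}(R_k-\pi_k)V_k$$
be its residual after projection on the logistic score. Conditions (C1) and (C4) give $\Gamma_k\succeq c\,\mathrm{Id}$.

***Lemma 5:*** *Fix a machine. Let $f=f(X,Y)$ and $b=b(V)$ be real functions with $\mathrm Ef=0$, $|f|\le1+|V|$ and $|b|\le1$. Put $h=R(f-b)/\pi+b$ and*
$$D=n^{-1/2}\sum_i\{R_i\widehat w_i(f_i-b_i)+\widehat u_ib_i\},\qquad D^\circ=n^{-1/2}\sum_i(\Pi h)_i .$$
*Then $\mathrm E|D-D^\circ|^2=o(1)$, $\ \mathrm E|\widehat w_i-1/\pi_i|=o(1)$, and*
$$|\mathrm ED|\le C\sqrt n\,\{\delta_n+\mathrm E[|V|I(|V|>\sqrt n)]\}.$$

*Proof of Lemma 5:* Write $I_i=I(|V_i|\le\sqrt n)$ and $o_i=e^{-V_i^{\mathrm T}\gamma}\le M$. The variable $\widehat u_i$ is independent of record $i$. By (A.7),
$$\mathrm E[\widehat w_i\mid\text{record }i]=(1+o_iI_i)\,\mathrm E\widehat u_i+O(\delta_n).$$
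Since $1+o_i=1/\pi_i$ and $\mathrm Eh=0$, the bound on $\mathrm ED$ follows.

Put $\overline\Delta=n^{-1/2}\sum_j(R_j-\pi_j)U_j$ and $\overline\Gamma=n^{-1}\sum_j\pi_j(1-\pi_j)U_jU_j^{\mathrm T}$. Bennett's bound gives $\mathrm Ee^{a|\overline\Delta|}\le C_a$ for each fixed $a$. Deleting one record changes $\overline\Delta$ by at most $\log n/\sqrt n$, and $\overline\Gamma$ by at most $\log^2n/n$.

Let $\mathcal E$ be the event that all $n$ designs are regular. On $\mathcal E$, we have $\|\overline\Gamma^{-1}\|\le C$, and (A.8) gives
$$\begin{aligned}\widehat u_i&=1+O(n^{-1}\log n)\,e^{C|\overline\Delta|},\\ \widehat w_i&=1/\pi_i-n^{-1/2}o_iV_i^{\mathrm T}\overline\Gamma^{-1}\overline\Delta+O(e_n(V_i))\,e^{C|\overline\Delta|}\quad\text{if }I_i=1.\end{aligned}\tag{A.10}$$
If $I_i=0$, then $|\widehat w_i-1/\pi_i|\le M$. Thus, on $\mathcal E$,
$$\Big|D-n^{-1/2}\sum_ih_i+\overline\Sigma^{\mathrm T}\overline\Gamma^{-1}\overline\Delta\Big|\le C\Big(Q_1+\frac{\log n}{\sqrt n}\Big)e^{C|\overline\Delta|}+CQ_2,$$
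where
$$\overline\Sigma=\frac1n\sum_iR_io_iI_i(f_i-b_i)V_i,\quad Q_1=\frac1{\sqrt n}\sum_i(1+|V_i|)e_n(V_i)I_i,\quad Q_2=\frac1{\sqrt n}\sum_i|V_i|(1-I_i).$$

Condition (C3) gives $\mathrm E[|V_i|^3I_i]=o(\sqrt n)$ and $\mathrm E[|V_i|^4I_i]=o(n)$. Hence each of $Q_1$, $\overline\Sigma$ and $\overline\Gamma$ is a sum of uniformly bounded independent terms with total variance $o(1)$. By Rosenthal's inequality,
$$Q_1,\qquad \overline\Sigma-\mathrm E[(1-\pi)(f-b)V],\qquad \overline\Gamma-\Gamma$$
tend to zero in every fixed $L^m$. Also, $\mathrm EQ_2^2\le\varrho(\sqrt n)+\varrho(\sqrt n)^2$, and $\overline\Delta-n^{-1/2}\sum_j(R_j-\pi_j)V_j\to0$ in $L^2$. Since $\mathrm E[h(R-\pi)V]=\mathrm E[(1-\pi)(f-b)V]$, Hölder's inequality gives $\mathrm E[|D-D^\circ|^2;\mathcal E]\to0$.

On every outcome, (A.8) and the convention for irregular designs give $|\widehat w_i|\le Ce^{C|\overline\Delta|}$. Hence $|D|+|D^\circ|\le Cne^{C|\overline\Delta|}+CQ_2$. By Lemma 1, $\mathcal E^c$ contributes $o(1)$.

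Finally, $(|V_i|/\sqrt n+e_n(V_i))I_i$ is bounded and tends to zero in probability. The claim for $\widehat w_i$ follows from (A.10) and the same bounds. ∎

*Proof of Theorem 1:* Let $\zeta_k=\Pi_k(R_kg_k/\pi_k)$. Then $K^{-1}\sum_k\mathrm E\zeta_k\zeta_k^{\mathrm T}=\Omega$. Since $\mathrm E[\zeta_k\mid X_k,Y_k]=g_k$, we have $\Omega\succeq M^{-2}\mathrm{Id}$.

Apply Lemma 5 with $b=0$ to the rescaled coordinates of $g_k$. The errors $D_k-D_k^\circ$ are independent across machines. Their sum divided by $\sqrt K$ has variance $o(1)$ and mean $O(\sqrt N\delta_n+\varrho(n))$. For small $c_0$, (3.1) gives $\sqrt N\delta_n\to0$. If $d_2=0$, this term is zero. Hence
$$-\sqrt N\,\nabla\widetilde L_N(\beta_0)=N^{-1/2}\sum_{k,i}\zeta_{ki}+o_p(1).\tag{A.11}$$
The Lindeberg condition holds by (C3), because $|\zeta_k|\le C(1+|V_k|)$.

With the true weights $1/\pi_{ki}$, the global loss and the loss on machine 1 have curvature between $2\mu-o_p(1)$ and $2M^3$, uniformly in $\beta$. Using $\widehat w_{ki}$ changes the curvature by at most $2M^2$ times the relevant average of $|\widehat w_{ki}-1/\pi_{ki}|$. This is $o_p(1)$ by Lemma 5. The assumptions of (4.1) therefore hold with probability tending to one.

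Let $\widetilde\beta$ minimize $\widetilde L_N$. Strong convexity and (A.11) give $\widetilde\beta-\beta_0=O_p(N^{-1/2})$. By (4.1), $\widehat\beta-\widetilde\beta=O_p(N^{-1})$.

For uniformly bounded functions $a^{(k)}$ and each fixed $x$, we have
$$\sup_{|\beta-\beta_0|\le x/\sqrt N}\Big\|\frac1N\sum_{k,i}R_{ki}\widehat w_{ki}\dot\psi_\tau(Y_{ki}-X_{ki}^{\mathrm T}\beta)a^{(k)}(X_{ki})X_{ki}^{\mathrm T}-\frac1K\sum_k\mathrm E[\dot\psi_\tau(\epsilon_k)a^{(k)}(X_k)X_k^{\mathrm T}]\Big\|=o_p(1).\tag{A.12}$$
To see this, first replace the weights by the true ones, using Lemma 5. Replacing $\beta$ by $\beta_0$ then affects only records with $|\epsilon_{ki}|\le Mx/\sqrt N$. Their proportion is $o_p(1)$ by (C3). What remains is an average of bounded independent centered terms.

Take $a^{(k)}(X)=X$ and integrate (A.12) along the segment from $\beta_0$ to $\widetilde\beta$. This gives
$$A(\widetilde\beta-\beta_0)=-\nabla\widetilde L_N(\beta_0)+o_p(N^{-1/2}).$$
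The theorem follows from (A.11) and the Lindeberg–Feller theorem. ∎

*Proof of Theorem 2:* The Riesz construction gives $\mathrm E|s_k|^2\le C$. Taking $a(X)=u^{\mathrm T}X$ and $b=0$ in (3.2), the Cauchy–Schwarz inequality gives $\mathcal I\succeq c\,\mathrm{Id}$. Taking $a=0$ and truncations of $b=-\pi_kV_k$ gives $\Pi_ks_k=s_k$. Therefore $K^{-1}\sum_k\mathrm E\zeta_ks_k^{\mathrm T}=A$, and
$$A^{-1}\Omega A^{-1}-\mathcal I^{-1}=K^{-1}\sum_k\operatorname{Var}(A^{-1}\zeta_k-\mathcal I^{-1}s_k)\succeq0 .$$

First fix $\nu$. The negative pilot log-likelihood, divided by $n_0$, is uniformly strongly convex on $|\gamma|\le M$ with probability tending to one. Its gradient at $\gamma_k$ is $o_p(1)$, so $\check\gamma$ is consistent. The same argument then applies to $\check\beta$.

The terms in (2.7) are bounded by $C_\nu(1+|V|^2)$. On $\{|V|\le x,\ |\epsilon|>1/x\}$ they are equicontinuous at the true parameters. By (C3), the law of large numbers and (3.2), their pilot average is $d_{kj}-\mathrm E|s_k|^2+o_p(1)$. Since $d_{kj}\le C_\nu$ for $j\le\nu$,
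$$\max_k\mathrm E\Big[d_{kj_k}-\min_{j\le\nu}d_{kj}\Big]\to0.\tag{A.13}$$

Condition on all pilot records, and write $\bar h_k=h_k(a_{j_k},b_{j_k})$. After decreasing $c_0$, Lemma 5 and (A.12) apply to the remaining records, because $n-n_0\ge n/2$. As in the proof of Theorem 1,
$$\widehat H(\widehat\beta-\beta_0)+\widehat\Psi(\widehat\beta)=\mathbb P'\Pi_k\bar h_k+o_p(N^{-1/2}),\qquad \widehat H=\frac1K\sum_k\mathrm E[\bar h_ks_k^{\mathrm T}\mid\text{pilots}]+o_p(1).\tag{A.14}$$

For each fixed $\nu$, (A.13) and (A.14) hold uniformly under the assumptions of Theorem 1. A diagonal argument gives $\nu_n\to\infty$, independent of the laws, along which both still hold. Condition (C5) then gives $K^{-1}\sum_k\mathrm Ed_{kj_k}\to0$. Hence $\widehat H=\mathcal I+o_p(1)$.

Given the pilots, the variables $\Pi_k\bar h_k-s_k=\Pi_k(\bar h_k-s_k)$ are centered and independent across records. Their second moments are at most $d_{kj_k}$. Thus
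$$\widehat H(\widehat\beta^*-\beta_0)=\mathbb P's_k+o_p(N^{-1/2}).$$
By (C5), the $s_k$ can be approximated arbitrarily well in average mean square by functions bounded by a constant times $1+|V_k|$. They therefore satisfy the Lindeberg condition. Since $n_0/n\to0$, the theorem follows. ∎

*Proof of Theorem 3:* Symbols introduced here are local to this proof. Constants depend only on $r$ and $\tau$.

*Step 1: a family of laws.* Put
$$b=\lceil B\rceil,\quad s=r+2,\quad D=(r+1)^s,\quad \varepsilon=\frac{(3K)^{-1/(r+1)}}{ns},\quad y_l=l+\frac{(r+1)^{l-1}}{bD}\quad(1\le l\le s).$$
For $\gamma\in[0,1]$, let $z=e^{\gamma/b}$ and $Z=b^{-1}\sum_{j=1}^b(1+z^j)(1+z^{-j})$. Each summand lies in $[4,6]$. For $\eta\in[-1,1]^s$ with $\sum_l\eta_l=0$, define a law as follows.

- $P(|Y|=y_l)=\varepsilon$ for $1\le l\le s$. Call these records *rare*.
- $P(|Y|=j/b)=(1-s\varepsilon)(1+z^j)(1+z^{-j})/(bZ)$ for $1\le j\le b$.
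- The sign of $Y$ is independent of $|Y|$ and is positive with probability $1-\tau$.
- $\mathrm E[T\mid Y=y_l]=\eta_l$, and $\mathrm E[T\mid Y]=0$ at all other values of $Y$.
- $P(R=1\mid T,Y)=(1+e^{-\gamma Y})^{-1}$.

For $|\theta|<1/b$,
$$\mathrm E\psi_\tau(Y-\theta)=-4\tau(1-\tau)\theta,\qquad \mathrm E[T\psi_\tau(Y-\theta)]=2\tau(1-\tau)\varepsilon\sum_ly_l\eta_l .$$
Thus (2.1) holds with $\beta_0=(0,\beta_2)^{\mathrm T}$ and $\beta_2=\frac\varepsilon2\sum_ly_l\eta_l$, provided that $|\beta_2|\le1/(2b)$. All laws used below meet this bound.

We have $\mathrm ET=0$, $|Y|\le s+1$ and $|\epsilon|\ge|Y|/2$. Also, $P(|Y|\le2/x)\le3/x$ for $x\ge2$. Conditions (C1)–(C3) follow for large $M$.

The law of $Y$ dominates a constant multiple of the uniform law on $\{\pm j/b\}$. Under that uniform law,
$$\mathrm E[1-\cos(\xi_1+\xi_2Y)]=1-F\cos\xi_1,\qquad F=b^{-1}\sum_j\cos(j\xi_2/b).$$
For $|\xi_2|\le b$,
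$$1-|F|\ge(2b)^{-1}\sum_j\sin^2(j\xi_2/b)\ge c\min(\xi_2^2,1).$$
When $|\xi_2|\le3$, the last inequality uses $\sin^2x\ge cx^2$ on $[-3,3]$. Otherwise it uses $|\sum_j\cos2jx|\le1/|\sin x|$ with $x=\xi_2/b$. If $|\xi_2|\le1$, we also have $1-F\cos\xi_1\ge(\cos1)(1-\cos\xi_1)$. This proves (C4).

These laws have finite support, so (3.2) gives $s_k=h_k(a,\mathrm E[a\psi_\tau(\epsilon)\mid V])$ with $|a|\le C$. Outside the rare records, whose probability is at most $1/n$, the second argument equals $\frac12\sum_\pm a(1,\pm1)\psi_\tau(Y\mp\beta_2)$. These functions are uniformly bounded and Lipschitz on $[-s-1,s+1]$. Compactness and polynomial approximation give (C5).

*Step 2: the likelihood.* Let $x_l=e^{\gamma y_l}$ and $\pi_l=x_l/(1+x_l)$. The probability of an observed record that is not rare is a constant multiple of $(1+z^{\pm j})/Z$. That of a rare record is affine in $(\pi_l,\pi_l\eta_l)$. Moreover, $Z$ is a Laurent polynomial in $z$ with exponents in $[-b,b]$.

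Hence every outcome of one machine with at most $r$ rare records has a probability that is a linear combination of
$$e_{j\alpha}(\gamma)\eta^\kappa,\qquad e_{j\alpha}=Z^{-n}z^j\pi^\alpha\in[0,1],\qquad |j|\le nb,\quad |\alpha|\le r,\quad \kappa\le\alpha.\tag{A.15}$$
Here $\alpha$ and $\kappa$ are multi-indices, and the coefficients do not depend on $(\gamma,\eta)$.

We claim that some probability measure $\mu$ on $[0,1]$ satisfies, for all real coefficients,
$$\sum|c_{j\alpha}|\le e^{C\Lambda}\int\Big|\sum c_{j\alpha}e_{j\alpha}\Big|d\mu.\tag{A.16}$$
Multiply $\sum c_{j\alpha}e_{j\alpha}$ by $Z^nz^{nb}\prod_l(1+x_l)^r$, which is at most $e^{Cn}$. The result is a polynomial $P$ in $\zeta=e^{\gamma/(bD)}$, of degree at most an integer $m\le Cnb$.

The polynomials $\prod_lx_l^{\alpha_l}(1+x_l)^{r-\alpha_l}$ form a fixed linearly independent family. Furthermore, the monomials $z^jx^\kappa$ with $0\le\kappa_l\le r$ are distinct powers of $\zeta$. Indeed, the exponent modulo $D$ is $\sum_l\kappa_l(r+1)^{l-1}$, which determines $\kappa$, and the exponent then determines $j$. The coefficient $\ell^1$ norm of $P$ is therefore at least $c\sum|c_{j\alpha}|$.

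Let $\mu$ be uniform on the values of $\gamma$ corresponding to $\zeta_i=1+i/(mbD)$, $0\le i\le m$. Each Lagrange basis polynomial for these nodes has coefficient $\ell^1$ norm at most
$$\frac{3^m(mbD)^m}{i!\,(m-i)!}\le(6ebD)^m\le e^{C\Lambda}.$$
This proves (A.16). By the Hahn–Banach theorem, there are functions $f_\alpha$ such that
$$|f_\alpha|\le e^{C\Lambda},\qquad \int f_\alpha e_{j\alpha'}\,d\mu=I(\alpha=\alpha')\int e_{j\alpha}\,d\mu.\tag{A.17}$$

*Step 3: two priors.* Let $\mathcal H=\{\eta:\sum\eta_l=\sum y_l\eta_l=0\}$, a space of dimension $r$. Let $\rho$ be the uniform law on its ball of radius $1/2$.

Each $\alpha$ in (A.15) has at least two zero coordinates, and the $y_l$ are at least one apart. Choose $u_\alpha$ supported on two such coordinates, with
$$\sum_lu_{\alpha l}=0,\qquad \sum_ly_lu_{\alpha l}=1,\qquad |u_\alpha|\le\sqrt2 .$$
Then $u_\alpha-u_0\in\mathcal H$. For $0<\delta\le1/4$, let $q_\alpha$ be the polynomial on $\mathcal H$ of degree at most $r$ such that
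$$\int q_\alpha Q\,d\rho=\int\{Q(\eta'+\delta(u_\alpha-u_0))-Q(\eta')\}\,d\rho(\eta')$$
for all polynomials $Q$ of degree at most $r$. Then $\int q_\alpha d\rho=0$. Equivalence of norms on this fixed-dimensional space gives $|q_\alpha|\le C\delta$ on the ball. Take $\delta=e^{-C'\Lambda}$, with $C'$ so large that $\sum_\alpha|f_\alpha q_\alpha|\le1$ and $\delta\le1/(4b)$.

Under prior 0, draw $(\gamma,\eta)$ from $\mu\otimes\rho$. Under prior 1, draw $(\gamma,\eta')$ from the density $1+\sum_\alpha f_\alpha(\gamma)q_\alpha(\eta')$ with respect to $\mu\otimes\rho$, and put $\eta=\eta'+\delta u_0$. Then $\beta_2=0$ under prior 0, and $\beta_2=\varepsilon\delta/2$ under prior 1.

By (A.17), the mean of $e_{j\alpha}\eta^\kappa$ under prior 1 is
$$\int e_{j\alpha}d\mu\int(\eta'+\delta u_0)^\kappa(1+q_\alpha)\,d\rho=\int e_{j\alpha}d\mu\int(\eta'+\delta u_\alpha)^\kappa d\rho .$$
Since $u_\alpha$ vanishes on the support of $\kappa\le\alpha$, this equals the mean under prior 0.

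*Step 4: testing.* The two mixture laws for one machine agree on every outcome with at most $r$ rare records. Their total variation distance is therefore at most $(ns\varepsilon)^{r+1}=1/(3K)$.

Draw the parameters independently for the $K$ machines. Under either prior, all machines share the same $\beta_0$, and the two laws of the pooled data are within $1/3$ in total variation. Every estimator thus has error at least $\varepsilon\delta/4$ with probability at least $1/3$ under one of the mixtures. The same then holds for some fixed tuple of laws. Finally,
$$\varepsilon\delta/4\ge K^{-1/(r+1)}e^{-C\Lambda}\ge K^{-1/r}$$
whenever $\log K\ge r(r+1)C\Lambda$. ∎
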